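# Low-Rank Approximation of Positive Semidefinite Matrices in Optimal Time, with Applications to Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(1+\varepsilon)$-optimal rank-$k$ approximation of an $n\times n$ positive semidefinite matrix, in Frobenius norm, can be found from $\widetilde O(nk/\varepsilon)$ entries, and this number is optimal. The best published running time is larger: it is $\widetilde O(n(k/\varepsilon)^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication. We give an algorithm with running time $\widetilde O(nk/\varepsilon+k^\omega/\varepsilon^{\omega+2})$. It returns a set of columns and a small core matrix, and its guarantee holds in all Schatten $p$-norms with $1\le p\le2$ at once. For fixed $\varepsilon$, both terms are necessary for this form of output. For $p>2$ and fixed $\varepsilon$, we show that $\widetilde\Theta(n^{2-2/p}k^{2/p})$ entries are necessary and sufficient. The upper bounds follow from a procedure that attains spectral error $\|A-A_r\|_F/\sqrt r$ in time $\widetilde O(nr+r^\omega)$, an accuracy for which the Nyström method can need about $\sqrt{nr}$ columns. We also apply this procedure to kernel ridge regression.

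## 1 Introduction

Kernel methods work with an $n\times n$ positive semidefinite (PSD) matrix $A$. Single entries are cheap to evaluate, but the whole matrix is too large to form. The usual remedy is to replace $A$ by a matrix $\widehat A$ of rank at most $k$, ideally with the relative-error guarantee

$$\|A-\widehat A\|_p\le(1+\varepsilon)\|A-A_k\|_p. \tag{1}$$

Here $A_k$ is a best rank-$k$ approximation and $\|\cdot\|_p$ is the Schatten $p$-norm. The standard case is the Frobenius norm, $p=2$.

Musco and Woodruff (2017) showed that (1) can be attained for $p=2$ without reading most of $A$. They also proved that $\Omega(nk/\varepsilon)$ entries are needed when $k/\varepsilon=o(n)$. Bakshi, Chepurko and Woodruff (2020) matched this number of entries, with a running time whose leading term is $\widetilde O(n(k/\varepsilon)^{\omega-1})$. With classical matrix multiplication, this means about $k/\varepsilon$ operations for every entry read. These works leave open whether the *running time* can match the lower bound.

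A faster implementation of the Nyström method would not answer the question. For $A=I+\mathbf 1\mathbf 1^\top$, every Nyström approximation with $s<n$ columns has spectral error $(n+1)/(s+1)$, whereas $\|A-A_1\|_F<\sqrt n$. So even $k=1$ requires about $\sqrt n$ columns (see Wang and Zhang, 2013). The two algorithms above instead work with a submatrix of order about $\sqrt{nk/\varepsilon}$. They multiply tall matrices by small dense ones when choosing this submatrix, when processing it, and when fitting the output. All of these products have to be avoided.

**Contribution 1: A spectral approximation whose cost is linear in the number of entries read.** For any $r$, we compute in time $\widetilde O(nr+r^\omega)$ a matrix $F$ of $\widetilde O(r)$ columns of $A$ and a core $U$ such that

$$\|A-FUF^\top\|\le\|A-A_r\|_F/\sqrt r .$$

There is no dependence on coherence or on the condition number. In the example above, the Nyström method needs about $\sqrt{nr}$ columns to reach this error.

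**Contribution 2: Optimal bounds for relative-error approximation.** We attain (1) for all $p\in[1,2]$ in time $\widetilde O(nk/\varepsilon+k^\omega/\varepsilon^{\omega+2})$. In Frobenius norm this matches the lower bound whenever $n\ge k^{\omega-1}/\varepsilon^{\omega+1}$. For fixed $\varepsilon$, it improves $\widetilde O(nk^{\omega-1})$ to $\widetilde O(nk+k^\omega)$, and we show that neither term can be removed. We also determine the number of entries needed for every $p\ge1$, for fixed $\varepsilon$ and up to logarithmic factors.

As in the Nyström and CUR methods, the output is the pair $(F,U)$. Multiplying it out into $n\times k$ factors costs more; see Remark 4.4.

### 1.1 Related work

Ridge leverage score sampling for kernel matrices was proposed by Alaoui and Mahoney (2015). Musco and Musco (2017) compute these scores by recursive halving, following Cohen et al. (2015). Their procedure costs $\widetilde O(nk^{\omega-1})$, and both earlier algorithms for (1) start with it. Their running times therefore remain superlinear in $nk$ even if a factored output is accepted. Garg and Dereziński (2025) lower the cost of Nyström-type approximations for slowly decaying spectra, with a guarantee different from (1).

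From Musco and Woodruff (2017) we take the observation that oversampling these scores by $\sqrt{n/r}$ suffices for Frobenius-type guarantees. From Bakshi, Chepurko and Woodruff (2020) we take the plan of first finding a subspace with small spectral residual and then optimizing inside it.

Our sketches are the accumulative sub-sampling matrices of Chen and Yang (2021). Their dimension does not depend on the quality of the sampling probabilities, so the factor $\sqrt{n/r}$ stays out of every dense operation. Fitting a core from a two-sided sketch is standard (Clarkson and Woodruff, 2013; Wang, Zhang and Zhang, 2016). We also use adaptive sampling (Deshpande et al., 2006), random probing of a diagonal (Bekas et al., 2007), and a minimum over random partitions (Cormode and Muthukrishnan, 2005). Block inequalities for Schatten norms were applied to low-rank approximation by Bakshi, Clarkson and Woodruff (2022).

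### 1.2 Paper outline

Section 2 fixes the notation and the cost model. Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 treats kernel ridge regression. The main proofs are in the appendices.

## 2 Background and Notations

We write $X_{(i)}$ and $X^{(j)}$ for the $i$-th row and $j$-th column of $X$, both as column vectors. The spectral norm is $\|X\|$ and the pseudoinverse is $X^+$. The eigenvalues of $A$ are $a_1\ge\dots\ge a_n\ge0$, and $v_1,\dots,v_n$ are the columns of $V=A^{1/2}$.

Let $L=\log n$. The notation $\widetilde O$ hides powers of $L$, and $c$ is a sufficiently large constant that may differ between occurrences. "With high probability" (w.h.p.) means with failure probability at most $n^{-c_0}$, where $c_0$ can be any prescribed constant. Union bounds over polynomially many such events are implicit. We assume that $n$ exceeds a constant, so that all dimensions below are at most $n^2$.

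**Cost model.** Arithmetic is exact, and reading an entry of $A$ costs one operation. As in the works above, a product, pseudoinverse or eigendecomposition of matrices of order $s$ is charged $O(s^\omega)$. The results hold for any admissible $\omega$, including $\omega=3$.

**Leverage scores.** If $Q$ is an orthonormal basis for the column space of $X$, set $\mathrm{lev}_i(X)=\|Q_{(i)}\|^2$. For $\lambda>0$, the ridge scores of $A$ are

$$\ell_i(\lambda)=[A(A+\lambda I)^{-1}]_{ii}=\sup_{y\ne0}\frac{(v_i^\top y)^2}{\|Vy\|^2+\lambda\|y\|^2}.$$

An *estimate* of $x\ge0$ means a number in $[x,2x]$. To *normalize* a nonnegative vector is to divide it by its sum; the zero vector is normalized to the uniform distribution.

**Sketching matrices.** A *sub-sampling matrix* with $t$ rows and distribution $\pi$ has independent rows $e_j/\sqrt{t\pi_j}$, where $j\sim\pi$.

**Definition 2.1 (Accumulative sketch).** Let $s,T\ge1$, and put $d=\lceil csL^2\rceil$ and $m=\lceil cTL^3/d\rceil$. An $(s,T,\pi)$-*sketch* has $d$ independent rows, each of the form

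$$\sum_{l=1}^m\frac{\xi_l\,e_{j_l}}{\sqrt{md\,\pi_{j_l}}},$$

with independent indices $j_l\sim\pi$ and independent uniform signs $\xi_l$.

Such a sketch has $\widetilde O(s)$ rows and $\widetilde O(s+T)$ nonzero entries.

**Lemma 2.2 (Adapted from Chen and Yang, 2021).** Suppose that $\|X\|\le1$, $\|X\|_F^2\le s$, and $\|X_{(j)}\|^2\le T\pi_j$ for all $j$. Then an $(s,T,\pi)$-sketch $\Pi$ satisfies $\|X^\top\Pi^\top\Pi X-X^\top X\|\le1/2$ w.h.p.

Appendix A includes a proof. If $X$ has $t$ rows, the row condition holds automatically for $T=t$ and uniform $\pi$.

## 3 Column Selection with Accumulative Sketches

### 3.1 The algorithm

The input is $A$ and an integer $r\le n$. The target error is $\lambda=\|A-A_r\|_F/\sqrt r$, which the algorithm does not know.

**Step 1: Coarse probabilities.** Compute a distribution $\pi$ and a number $T=\widetilde O(\sqrt{nr})$ such that $\ell_i(\lambda)\le T\pi_i$ for all $i$. The procedure is given in Lemma B.2. Enlarge $T$, if necessary, so that it is at least the number $d$ in Step 2, which does not depend on $T$.

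**Step 2: An implicit residual.** Draw a sub-sampling matrix $S$ from $\pi$ with $t=\lceil cTL\rceil$ rows. Draw a $(6r,6T,\pi)$-sketch $\Pi$, and let $d$ be its number of rows. Draw a $(d,t,\text{uniform})$-sketch $\Gamma$ on $\mathbb R^t$. Compute $Y=\Pi AS^\top$ and $(Y\Gamma^\top)^+$. These define two matrices that are never formed:

$$C=AS^\top,\qquad E=C-C\Gamma^\top(Y\Gamma^\top)^+Y .$$

**Step 3: Columns.** Let $h=\lceil cL\rceil$ and $N=h\lceil cTL\rceil$. Draw $i_1,\dots,i_N$ independently from $\pi$ and read those rows of $C$. For each $j\in[t]$, estimate $\sum_lE_{i_lj}^2/\pi_{i_l}$, and let $w$ be the normalized vector of these estimates. Let $z_j$ be an estimate of $\mathrm{lev}_j(Y^\top)$. Put each $j$ in a set $J$ independently with probability

$$\min\{1,\ (N/T)(4r\,w_j+z_j)\}. \tag{2}$$

Read the columns of $A$ that correspond to $J$, and call the resulting matrix $F$.

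**Step 4: Core.** Let $\pi'$ be the average of $\pi$ and the normalized leverage estimates of $F$, and put $T'=2T+4|J|$. Draw a $(|J|+2d,T',\pi')$-sketch $\Pi_1$, and let $d_1$ be its number of rows. Independently draw a $(d_1,T',\pi')$-sketch $\Pi_2$. Return $F$ and the symmetric part $U$ of

$$(\Pi_1F)^+\,(\Pi_1A\Pi_2^\top)\,\big((\Pi_2F)^+\big)^\top .$$

### 3.2 Overview of proof techniques

Each sketch touches $\widetilde O(\sqrt{nr})$ indices and has $\widetilde O(r)$ rows. A two-sided sketch of $A$ therefore costs $\widetilde O(nr)$ to form and $\widetilde O(r^\omega)$ to factor. Two difficulties remain.

First, a spectral guarantee calls for sampling columns by their residual norms $\|E^{(j)}\|^2$. The rows that we read do not determine these norms, since they may miss the whole support of a column. However, positive semidefiniteness bounds the contribution of each row. This lets us show that $J$ contains an independent sample drawn at the *true* residual rates.

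Second, the approximation supported on $F$ may have large errors in rows to which $\pi$ gives little weight, and Step 4 could amplify them. We construct several independent approximations, at least one of which is accurate on any given row. Their differences lie in the column space of $F$. Hence a row with large error must have large leverage in $F$, and $\pi'$ accounts for it.

## 4 Theoretical Results for Low-Rank Approximation

The first result is the spectral guarantee, proved in Appendix B.

**Theorem 4.1.** Let $A\succeq0$ and $1\le r\le n$. Using $\widetilde O(nr)$ entries and $\widetilde O(nr+r^\omega)$ operations, one can compute a matrix $F$ of $\widetilde O(r)$ columns of $A$ and a symmetric matrix $U$ such that, w.h.p.,

$$\|A-FUF^\top\|\le\frac{\|A-A_r\|_F}{\sqrt r}.$$

Adjusting the core gives relative error at rank $k$. The proof is in Appendix C.

**Theorem 4.2.** Let $A\succeq0$, $1\le k\le n$ and $0<\varepsilon\le1$. With probability at least $0.9$, one can compute a column submatrix $F$ and a symmetric core $U$ of rank at most $k$ such that $\widehat A=FUF^\top$ satisfies (1), at the following costs.

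(a) For all $p\in[1,2]$ simultaneously, the cost is $\widetilde O(nk/\varepsilon+k^2/\varepsilon^4)$ entries and $\widetilde O(nk/\varepsilon+k^\omega/\varepsilon^{\omega+2})$ operations.

(b) For a given $p>2$, the cost is $\widetilde O(nr)$ entries and $\widetilde O(nr+r^\omega/\varepsilon^2)$ operations, where $r=\lceil\varepsilon^{-2}k^{2/p}n^{1-2/p}\rceil$.

The matching lower bounds are proved in Appendix D.

**Theorem 4.3.** Let $n\ge ck$ and $p\ge1$. Suppose that an algorithm returns a matrix of rank at most $k$ and, for every PSD input, satisfies (1) with $\varepsilon=1$ with probability at least $0.9$.

(a) It reads $\Omega(nk)$ entries in the worst case.

(b) If $p\ge2$, it reads $\Omega(n^{2-2/p}k^{2/p})$ entries in the worst case.

(c) If it returns column indices and a core, then two calls to it multiply two square matrices of order $\lfloor k/4\rfloor$, with probability at least $0.8$. The additional work is $O(k^2)$ plus a constant times the size of the outputs.

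**Remark 4.4.** In Theorem 4.2(a), the output can be applied to a vector in $\widetilde O(nk/\varepsilon)$ operations. Explicit $n\times k$ factors require one more product, of cost $\widetilde O(nk^{\omega-1}/\varepsilon)$. For that format we improve the earlier leading term only in $\varepsilon$. In Theorem 4.2(b), with $\varepsilon$ fixed, the number of entries is optimal for every $p$, and the time is optimal when $r^{\omega-1}\le n$.

## 5 Application to Kernel Ridge Regression

Kernel ridge regression with responses $y$ and regularization $\gamma>0$ computes $\alpha=(A+\gamma I)^{-1}y$. The Nyström guarantees cited above are stated in terms of $d_{\rm stat}=\sum_ia_i/(a_i+\gamma)$. The variance of the fitted values is governed by the smaller quantity

$$d_{\rm var}=\sum_i\frac{a_i^2}{(a_i+\gamma)^2}$$

(Bach, 2013), which can be as small as $d_{\rm stat}^2/n$. Musco and Woodruff (2017) and Bakshi, Chepurko and Woodruff (2020) reduce ridge regression to spectral approximation in terms of an equivalent quantity. The same reduction now gives a leading term that is linear in it.

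**Corollary 5.1.** Let $\bar d\ge d_{\rm var}$ and $0<\varepsilon\le1/4$, and suppose that $r=\lceil4\bar d/\varepsilon^2\rceil$ lies in $[1,n]$. In time $\widetilde O(nr+r^\omega)$ one can compute $B=FUF^\top$ such that, w.h.p. and for every $y$, the vector $\widehat\alpha=(B+\gamma I)^{-1}y$ satisfies $\|\widehat\alpha-\alpha\|\le2\varepsilon\|\alpha\|$.

*Proof.* At most $4\bar d\le r$ eigenvalues exceed $\gamma$. The squares of the others sum to at most $4\gamma^2\bar d$. Theorem 4.1 thus gives $\|A-B\|\le\varepsilon\gamma$. Now use $\widehat\alpha-\alpha=(B+\gamma I)^{-1}(A-B)\alpha$. ∎

**Complexity analysis.** Write $B=\widetilde QK\widetilde Q^\top$ as in Appendix C.1, with $\eta=1/8$. Then $\widehat\alpha=(y-\widetilde Qx)/\gamma$, where $x$ solves

$$x=(K+\gamma I)^{-1}K\big(\widetilde Q^\top y-(\widetilde Q^\top\widetilde Q-I)x\big).$$

Since $K\succeq-\gamma I/2$, we have $\|(K+\gamma I)^{-1}K\|\le1$. Each fixed-point iteration therefore at least halves the error, at a cost of $\widetilde O(nr)$.

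## 6 Conclusion

Relative-error approximation of a PSD matrix costs no more, up to logarithmic factors, than reading the necessary entries and solving a dense problem whose size, for $p\le2$, is independent of $n$. We have not determined the best power of $1/\varepsilon$ in that dense term or in the bound for $p>2$. The optimal running time for large $p$ and an analysis in finite precision also remain open.

## Appendix A. Useful facts

We use four standard results. The first two follow from the matrix Bernstein inequality (Tropp, 2012).

**(F1)** Let $W_l\succeq0$ be independent, with $\|W_l\|\le\rho$ and $\sum_l\mathbb EW_l\preceq I$. Then w.h.p. $\|\sum_l(W_l-\mathbb EW_l)\|=O(\sqrt{\rho L}+\rho L)$.

**(F2)** Let $x_l$ be independent centered vectors with $\|x_l\|^2\le\rho$. Then w.h.p. $\|\sum_lx_l\|^2=O(L\sum_l\mathbb E\|x_l\|^2+\rho L^2)$.

**(F3)** The inner products of a fixed vector with $O(L)$ random sign vectors give, w.h.p., an estimate of its squared norm (Achlioptas, 2003).

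**(F4)** All leverage scores of a given $t\times s$ matrix can be estimated w.h.p. in $\widetilde O(ts+s^\omega)$ operations (Drineas et al., 2012; Clarkson and Woodruff, 2013).

**Lemma A.1 (Sub-sampling).** Let $\|X\|\le1$ and $0<\eta\le1$. Consider independent trials, each choosing at most one row index. Let $\nu_j$ be the expected number of times that $j$ is chosen. Let $\Omega$ be diagonal, with $\Omega_{jj}$ equal to the actual number divided by $\nu_j$, and $0/0=0$. Suppose that

$$\nu_j\ge cL\eta^{-2}\|X_{(j)}\|^2$$

for every $j$, except possibly indices chosen surely by one trial and never by another. Then $\|X^\top(\Omega-I)X\|\le\eta$ w.h.p.

*Proof.* The exceptional indices contribute no error. Apply (F1) to the other trials with $\rho=\eta^2/(cL)$. ∎

*Proof of Lemma 2.2.* The vectors $x_i=X^\top\Pi_{(i)}$ are independent, and $\mathbb Ex_ix_i^\top=X^\top X/d$. By (F2), w.h.p. all of them have squared norm at most

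$$\rho=O\big(sL/d+TL^2/(md)\big)=O(1/(cL)).$$

Replace $x_i$ by zero when this bound fails. Since $\|x_i\|^2\le mT/d$ always, the replacement changes $\sum_i\mathbb Ex_ix_i^\top$ by at most $mTn^{-c_0}\le1/4$ in norm. By (F1), the truncated sum is within $1/4$ of its mean. ∎

Finally, if $B'$ has rank at most $s$, then $\sigma_{s+i}(A-B')\le a_i$ by Weyl's inequality. Hence

$$\|A-B'\|_F^2\le(s+r)\|A-B'\|^2+\|A-A_r\|_F^2. \tag{3}$$

## Appendix B. Proof of Theorem 4.1

Fix any $\lambda>0$ with $\lambda\ge\|A-A_r\|_F/\sqrt r$. Put $\mu=\lambda\sqrt{n/r}$ and $\ell_i=\ell_i(\lambda)$. Then

$$\sum_i\min\{1,a_i^2/\lambda^2\}\le2r,\qquad\sum_{i>r}a_i\le r\mu, \tag{4}$$

where the second bound uses Cauchy–Schwarz.

We prove that the error is at most $c\lambda$ w.h.p. The algorithm does not use $\lambda$, so the case $A=A_r$ follows by letting $\lambda\downarrow0$. To remove the constant, run the algorithm with $\lceil c^2\rceil r$ in place of $r$. If this exceeds $n$, return $F=A$ and $U=A^+$.

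Each part of the proof conditions on the success of the preceding parts.

### B.1 Coarse probabilities

For $J_0\subset[n]$, let $P$ project orthogonally onto the complement of $\mathrm{span}\{v_j:j\in J_0\}$. Define

$$R=VPV=A-F_0W_0^+F_0^\top,\qquad F_0=A_{:,J_0},\quad W_0=A_{J_0,J_0}.$$

The principal submatrix $R_{\mathcal I}$ on an index set $\mathcal I$ has norm $\|P\sum_{i\in\mathcal I}v_iv_i^\top P\|$.

**Lemma B.1.** Let $J_0$, $\mathcal I$ and an integer $o$ be given, with $|J_0|,o=\widetilde O(r)$. Suppose that an unknown set $\mathcal O\subset\mathcal I$ satisfies $|\mathcal O|\le o$ and $\|R_{\mathcal I\setminus\mathcal O}\|\le5\mu$. With $\widetilde O(nr)$ entries and $\widetilde O(nr+r^\omega)$ operations, one can compute numbers $u_i$ such that, w.h.p.,

$$u_i\ge R_{ii}\quad(i\in\mathcal I),\qquad\sum_{i\in\mathcal I\setminus\mathcal O}u_i\le32r\mu .$$

*Proof.* Put $g=\lceil n/r\rceil+4o$. Randomly split $[n]$ into $g$ blocks whose sizes differ by at most one, and intersect the blocks with $\mathcal I$. Each block has at most $r$ elements. Two distinct indices share a block, written $i\sim j$, with probability at most $1/g$.

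For a sign vector $\xi$, all the sums $\sum_{j\sim i}R_{ij}\xi_j$ can be computed as follows.

1. Form $\sum_j\xi_j(F_0)_{(j)}$ over each block.
2. Multiply these $g$ vectors by $W_0^+$.
3. For each $i$, take the inner product of $(F_0)_{(i)}$ with the vector of its own block, and subtract it from $\sum_{j\sim i}A_{ij}\xi_j$.

The second operation costs $\widetilde O((n/r)r^2+r^\omega)$, and the others cost $\widetilde O(nr)$. By (F3), we obtain estimates of $\sum_{j\sim i}R_{ij}^2$. Let $u_i^2$ be the smallest such estimate over $O(L)$ independent partitions. Then $u_i\ge R_{ii}$.

Fix $i\in\mathcal I\setminus\mathcal O$. We have $\sum_{j\in\mathcal I\setminus\mathcal O}R_{ij}^2\le5\mu R_{ii}$. With probability at least $1/2$, the block of $i$ avoids $\mathcal O$ and its off-diagonal contribution is at most $20\mu R_{ii}/g$. So w.h.p. $u_i\le2R_{ii}+20\mu/g$.

The $j$-th eigenvalue of $R_{\mathcal I\setminus\mathcal O}$ is at most $\min\{5\mu,a_j\}$. Its trace is therefore at most $6r\mu$ by (4). Summing over $i$ and using $g\ge n/r$ completes the proof. ∎

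**Lemma B.2.** Step 1 can be carried out w.h.p. with $\widetilde O(nr)$ entries and $\widetilde O(nr+r^\omega)$ operations.

*Proof.* Starting from $[n]$, repeatedly retain each index with probability $1/2$. After $O(L)$ rounds the set is empty w.h.p. We traverse this chain in reverse, starting with $J_0=\emptyset$, and enlarge $J_0$ so that $\|R_{\mathcal I}\|\le\mu$ on the current set. Let $\mathcal I'\subset\mathcal I$ be consecutive sets, and suppose that the bound holds on $\mathcal I'$.

*An exceptional set.* This part follows the reweighting argument of Cohen et al. (2015). Put $\beta=1/(cL)$ and $\Sigma_x=\sum_{i\in\mathcal I}x_iv_iv_i^\top$. The function

$$\log\det(\Sigma_x+\mu I)-\beta\sum_i\log x_i$$

tends to infinity when some $x_i\to0$, so it attains its minimum on $(0,1]^{\mathcal I}$. At a minimizer,

$$x_iv_i^\top(\Sigma_x+\mu I)^{-1}v_i\le\beta,$$

with equality on $\mathcal O=\{i:x_i<1\}$. The left sides sum to at most $\mathrm{tr}\,A(A+\mu I)^{-1}\le2r$. Thus $|\mathcal O|\le o:=\lceil2r/\beta\rceil$.

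The weights depend only on $\mathcal I$. Apply Lemma A.1 to the rows $\sqrt{x_i}(\Sigma_x+\mu I)^{-1/2}v_i$ and the sample $\mathcal I'$, with $\eta=1/2$. It gives

$$\sum_{i\in\mathcal I\setminus\mathcal O}v_iv_i^\top\preceq\Sigma_x\preceq4\sum_{i\in\mathcal I'}v_iv_i^\top+\mu I .$$

This event does not involve $J_0$. Multiplying by $P$ on both sides gives $\|R_{\mathcal I\setminus\mathcal O}\|\le5\mu$.

*Enlarging $J_0$.* Compute $u$ by Lemma B.1, and add the $o$ indices with largest $u_i$ to $J_0$ (all of $\mathcal I$ if it has fewer elements). The remaining values sum to at most $32r\mu$. Normalize them to a vector $\bar u$, and add each remaining $i$ independently with probability $\min\{1,crL\bar u_i\}$. This probability is at least $\min\{1,cLR_{ii}/(32\mu)\}$.

With the old projector $P$, put $\Sigma'=\sum_{i\in\mathcal I}Pv_iv_i^\top P$. The rows $(\Sigma'+\mu I)^{-1/2}Pv_i$ have squared norm at most $R_{ii}/\mu$. Lemma A.1 gives $\Sigma'\preceq2\widehat\Sigma+\mu I$, where $\widehat\Sigma$ is a weighted sum of $Pv_iv_i^\top P$ over the added indices. The new projector annihilates $\widehat\Sigma$, so $\|R_{\mathcal I}\|\le\mu$ after the update. Each round adds $O(rL)$ indices w.h.p.

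*The distribution.* At the end, $|J_0|=\widetilde O(r)$ and $\|R\|\le\mu$. Apply Lemma B.1 once more, with $\mathcal I=[n]$ and $\mathcal O=\emptyset$. Let $\pi$ be the average of the normalized $u$ and the normalized leverage estimates of $F_0$.

For every $y$, the vector $V(I-P)y$ lies in the column space of $F_0$. Its squared norm is at most $2\|Vy\|^2+2\mu\|y\|^2$. Also $(v_i^\top Py)^2\le R_{ii}\|y\|^2$. The variational formula for ridge scores gives

$$\ell_i(\mu)\le4\,\mathrm{lev}_i(F_0)+2R_{ii}/\mu\le(16|J_0|+128r)\pi_i .$$

Finally, $\ell_i(\lambda)\le(\mu/\lambda)\ell_i(\mu)$ and $\mu/\lambda=\sqrt{n/r}$. ∎

### B.2 The implicit residual

Put $G=A(A+\lambda I)^{-1}$ and $\Sigma=VS^\top SV$. Lemma A.1, applied to $V(A+\lambda I)^{-1/2}$, gives w.h.p.

$$\tfrac12(A+\lambda I)\preceq\Sigma+\lambda I\preceq\tfrac32(A+\lambda I). \tag{5}$$

Let $Z$ be an orthonormal basis for the row space of $Y$. It has at most $d$ columns.

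**Lemma B.3.** With high probability, $C=XZ^\top+E$ for some $X$, and

$$\|E\|\le4\lambda,\qquad\|E\|_F^2\le108r\lambda^2,\qquad\|E_{(i)}\|^2\le108\lambda^2\ell_i .$$

*Proof.* Let $\Psi=C(C^\top C+\lambda^2I)^{-1/2}$. Then $\|\Psi\|\le1$ and $\Psi\Psi^\top=f(CC^\top)$, where $f(x)=x/(x+\lambda^2)$ is operator monotone. By (5), $CC^\top=V\Sigma V\preceq\frac32A(A+\lambda I)$. Considering $a\le\lambda$ and $a>\lambda$ separately shows that $f(\frac32a(a+\lambda))\le6a/(a+\lambda)$. Therefore $\Psi\Psi^\top\preceq6G$.

Let $A_\le$ be the part of $A$ with eigenvalues at most $\lambda$. By (4), $A-A_\le$ has rank at most $2r$, and $\|A_\le\|_F^2\le2r\lambda^2$. Moreover $\|A_\le e_i\|^2\le2\lambda^2\ell_i$.

Thus $\|A_\le S^\top\|_F^2$ is a sum of independent terms bounded by $2\lambda^2T/t$, with total mean at most $2r\lambda^2$. By Chernoff's inequality it is at most $4r\lambda^2$ w.h.p. Weyl's inequality then gives

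$$\|\Psi\|_F^2\le2r+\|A_\le S^\top\|_F^2/\lambda^2\le6r .$$

Lemma 2.2 now applies to $\Pi$ and $\Psi$. It yields $C^\top C+\lambda^2I\preceq2Y^\top Y+2\lambda^2I$. Hence $\|(C^\top C+\lambda^2I)^{1/2}(I-ZZ^\top)\|^2\le2\lambda^2$, and $E_0=C(I-ZZ^\top)$ satisfies

$$E_0E_0^\top\preceq2\lambda^2\Psi\Psi^\top. \tag{6}$$

Apply Lemma 2.2 for $\Gamma$ to $Z$, to $E_0^\top/(\sqrt2\lambda)$, and to each nonzero row of $E_0$ scaled to unit length. Then $\Gamma Z$ has full column rank and $\|(\Gamma Z)^+\|\le\sqrt2$. It follows that $(Y\Gamma^\top)^+Y=((\Gamma Z)^+)^\top Z^\top$. This gives the decomposition of $C$, together with

$$E=E_0-E_0\Gamma^\top((\Gamma Z)^+)^\top Z^\top .$$

Consequently $\|E\|\le(1+\sqrt3)\sqrt2\lambda\le4\lambda$ and $\|E_{(i)}\|\le3\|(E_0)_{(i)}\|$. The remaining claims follow from (6). ∎

### B.3 The selected columns

Let $Q$ be an orthonormal basis for the column space of $F$, and put $q_i=\ell_i+\|Q_{(i)}\|^2$.

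**Lemma B.4.** With high probability, $|J|=\widetilde O(r)$, and there is a matrix $\widehat C$ of rank at most $d$, with columns in the column space of $F$, such that $H=C-\widehat C$ satisfies

$$\|H\|\le11\lambda,\qquad\|H_{(i)}\|^2\le c\lambda^2q_i\quad\text{for all }i .$$

*Proof.* The probabilities (2) sum to at most $(N/T)(4r+2d)=\widetilde O(r)$. Chernoff's inequality gives the size bound.

*A coupling.* Define

$$\theta'_{lj}=\frac{E_{i_lj}^2}{108\lambda^2T\pi_{i_l}},\qquad\theta_{lj}=\theta'_{lj}+\frac{\|Z_{(j)}\|^2}{T}.$$

Lemma B.3 and $T\ge d$ imply $\sum_j\theta'_{lj}\le1$ and $\sum_j\theta_{lj}\le2$. Also $\mathbb E\sum_{l,j}\theta'_{lj}\le Nr/T$, so w.h.p. this sum is at most $2Nr/T$. On that event, if the estimates in Step 3 are correct, the probability (2) is at least $\min\{1,\sum_l\theta_{lj}\}$.

Given the sampled rows and the estimates, let $\kappa_{lj}$ be independent Poisson variables with means $\theta_{lj}$. The events $\{\sum_l\kappa_{lj}>0\}$ are conditionally independent, with probabilities at most $\min\{1,\sum_l\theta_{lj}\}$. We may therefore couple them with $J$ so that, w.h.p., $J$ contains every $j$ for which some $\kappa_{lj}>0$.

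Say that trial $l$ chooses $j$ if $\kappa_{lj}=1$ and all its other counts vanish. The conditional law of these counts depends only on $i_l$. Averaging over the sampled rows, the trials are thus independent and identically distributed. Each chooses $j$ with probability at least

$$e^{-2}\,\mathbb E\theta_{lj}=\frac{e^{-2}}{T}\left(\|Z_{(j)}\|^2+\frac{\|E^{(j)}\|^2}{108\lambda^2}\right).$$

*Spectral error.* Split the trials into $h$ batches of size $\lceil cTL\rceil$. Let $\Omega_b$ be the weight matrix of Lemma A.1 for batch $b$. Apply that lemma to $2^{-1/2}[Z,\ E^\top/(4\lambda)]$ with $\eta=1/4$. For every batch,

$$Z^\top\Omega_bZ\succeq\tfrac12I,\qquad\|E\Omega_bE^\top\|\le24\lambda^2 .$$

Define $\widehat C_b=C\Omega_bZ(Z^\top\Omega_bZ)^{-1}Z^\top$. It has rank at most $d$, and its columns lie in the column space of $F$. Since $C=XZ^\top+E$,

$$H_b:=C-\widehat C_b=E-E\Omega_bZ(Z^\top\Omega_bZ)^{-1}Z^\top .$$

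Using $\|\Omega_b^{1/2}Z(Z^\top\Omega_bZ)^{-1}\|\le\sqrt2$, we obtain

$$\|H_b\|\le11\lambda,\qquad\|(H_b)_{(i)}\|\le\|E_{(i)}\|+\sqrt2\,\|\Omega_b^{1/2}E_{(i)}\| .$$

*Row errors.* By Markov's inequality, $\|\Omega_b^{1/2}E_{(i)}\|^2\le2\|E_{(i)}\|^2$ with probability at least $1/2$, independently across batches. So w.h.p. every row $i$ has a batch $b$ with $\|(H_b)_{(i)}\|\le3\|E_{(i)}\|$.

The difference $H_1-H_b=\widehat C_b-\widehat C_1$ has norm at most $22\lambda$, and its columns lie in the span of $Q$. Its $i$-th row therefore has norm at most $22\lambda\|Q_{(i)}\|$. Hence

$$\|(H_1)_{(i)}\|\le3\|E_{(i)}\|+22\lambda\|Q_{(i)}\|,$$

and we take $\widehat C=\widehat C_1$. ∎

### B.4 The core

We first exhibit a good approximation that is used only in the analysis. Put

$$W=(SAS^\top+\lambda I)^{-1},\qquad B_0=\widehat CW\widehat C^\top,\qquad\Delta=A-B_0 .$$

Let $G_1=V(\Sigma+\lambda I)^{-1/2}$ and $G_2=(\Sigma+\lambda I)^{-1/2}VS^\top$. Then $\|G_2\|\le1$, and $G_1G_1^\top\preceq2G$ by (5). The identity $VS^\top W=(\Sigma+\lambda I)^{-1}VS^\top$ gives

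$$CW=G_1G_2,\qquad A-CWC^\top=\lambda G_1G_1^\top .$$

Substituting $\widehat C=C-H$ yields

$$\Delta=\lambda\,\Xi\begin{pmatrix}I&G_2\\G_2^\top&-\lambda W\end{pmatrix}\Xi^\top,\qquad\Xi=[G_1,\ H/\lambda].$$

The middle matrix has norm at most $2$. By Lemma B.4, $\|\Xi\|\le c$ and $\|\Xi_{(i)}\|^2\le cq_i$. Thus, for a suitable constant, the symmetric matrix $\bar\Delta=\Delta/(c\lambda)$ satisfies

$$\|\bar\Delta\|\le1,\qquad\|\bar\Delta_{(i)}\|^2\le q_i,\qquad\bar\Delta_{ij}^2\le q_iq_j,\qquad\|\bar\Delta\|_F^2\le2d .$$

The last bound follows from (3), since $B_0$ has rank at most $d$.

By construction, $q_i\le T'\pi'_i$. Apply Lemma 2.2 for $\Pi_1$ to $Q$, to $\bar\Delta$, and to each $\bar\Delta^{(j)}/\sqrt{q_j}$ with $q_j>0$. We obtain

$$\sigma_{\min}(\Pi_1Q)^2\ge\tfrac12,\qquad\|\Pi_1\bar\Delta\|^2\le\tfrac32,\qquad\|\Pi_1\bar\Delta^{(j)}\|^2\le\tfrac32q_j .$$

The matrix $\sqrt{2/3}\,(\Pi_1\bar\Delta)^\top$ has rank at most $d_1$, so it meets the hypotheses of Lemma 2.2 for $\Pi_2$. So does $Q$. Therefore

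$$\sigma_{\min}(\Pi_2Q)^2\ge\tfrac12,\qquad\|\Pi_1\bar\Delta\Pi_2^\top\|\le\tfrac32 .$$

For $b=1,2$, let $O_b=F(\Pi_bF)^+\Pi_b=Q(\Pi_bQ)^+\Pi_b$. These maps fix the column space of $F$, so $O_1B_0O_2^\top=B_0$. Hence

$$\|A-O_1AO_2^\top\|=\|\Delta-O_1\Delta O_2^\top\|\le\|\Delta\|+2\|\Pi_1\Delta\Pi_2^\top\|\le c\lambda .$$

The output $FUF^\top$ is the symmetric part of $O_1AO_2^\top$, and symmetrizing does not increase the error.

**Cost.** Each of $S,\Pi,\Pi_1,\Pi_2$ has $\widetilde O(\sqrt{nr})$ nonzero entries. Forming $Y$ and $\Pi_1A\Pi_2^\top$ therefore costs $\widetilde O(nr)$. The same bound covers reading $N$ rows of $C$, reading $F$, and forming $Y\Gamma^\top$ and $\Pi_bF$.

By (F3), the residual estimates in Step 3 need $O(L)$ signed sums of the rescaled sampled rows of $E$. Each is obtained by summing the corresponding rows of $C$ and multiplying that single vector by $I-\Gamma^\top(Y\Gamma^\top)^+Y$, one factor at a time. This costs $\widetilde O(nr)$.

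Leverage estimates cost $\widetilde O(nr+r^\omega)$ by (F4). All remaining operations involve matrices of order $\widetilde O(r)$. ∎

## Appendix C. Proof of Theorem 4.2

It suffices to prove (1) with $c\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/4$. Take $r=\lceil2k/\varepsilon\rceil$ in part (a), and the stated $r$ in part (b). If $r>n$, read $A$ and return $F=A$ with core $A^+A_kA^+$.

Otherwise let $B=FUF^\top$ be given by Theorem 4.1. Put $\lambda=\|A-A_r\|_F/\sqrt r$ and $\tau_p=\|A-A_k\|_p$. Let $D=\widetilde O(r)$ be the larger of $r$ and the number of columns of $F$. By (3),

$$\|A-B\|\le\lambda,\qquad\|A-B\|_F^2\le3D\lambda^2. \tag{7}$$

### C.1 An almost orthonormal basis

Fix $\eta\le1/4$. Let $S_0$ sub-sample $\lceil cDL/\eta^2\rceil$ rows according to the normalized leverage estimates of $F$. If this number exceeds $n$, take $S_0=I$. By Lemma A.1, w.h.p. $S_0$ preserves squared norms on the column space of $F$ up to a factor $1\pm\eta$.

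From the nonzero eigenpairs of $(S_0F)^\top S_0F$, compute $\Theta$ such that $S_0F\Theta$ has orthonormal columns. Then $\widetilde Q=F\Theta$ spans the column space of $F$, and its singular values lie in $[1-\eta,1+\eta]$. Moreover,

$$B=\widetilde QK\widetilde Q^\top,\qquad K=\Theta^+U(\Theta^+)^\top .$$

We keep $\widetilde Q$ in factored form. The cost is $\widetilde O(nr+r^\omega/\eta^2)$.

For the analysis, write $\widetilde Q=MQ$, where $Q$ is the orthonormal polar factor and $M=(\widetilde Q\widetilde Q^\top)^{1/2}+I-QQ^\top$. Then $\|M-I\|\le\eta$. The PSD matrix $A'=M^{-1}AM^{-1}$ satisfies

$$\|A'-QKQ^\top\|\le2\lambda,\qquad A-\widetilde QX\widetilde Q^\top=M(A'-QXQ^\top)M \tag{8}$$

for every $X$. Also $\|A'-A'_k\|_p\le(1+c\eta)\tau_p$. So for $\eta\le\varepsilon$, it suffices to find a symmetric $X$ of rank at most $k$ with

$$\|A'-QXQ^\top\|_p\le(1+c\varepsilon)\tau_p .$$

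The returned core is then $\Theta X\Theta^\top$.

### C.2 The case $1\le p\le2$

**Lemma C.1.** Let $X$ be symmetric, and let $P$ be an orthogonal projector with $\|(I-P)X\|\le\zeta$. For $1\le p\le2$,

$$\|X-(PXP)_k\|_p^p\le\|X-X_k\|_p^p+4k\zeta^p .$$

*Proof.* We have $XPX\succeq X^2-\zeta^2I$ and $(PXP)^2\succeq PX^2P-\zeta^2I$. Hence $\sigma_i(PXP)^2\ge\sigma_i(X)^2-2\zeta^2$. Subadditivity of $x^{p/2}$ gives

$$\|(PXP)_k\|_p^p\ge\|X_k\|_p^p-2k\zeta^p .$$

Split $X$ into blocks along the range of $(PXP)_k$ and its orthogonal complement. The first diagonal block is $(PXP)_k$. Each off-diagonal block has rank at most $k$ and norm at most $\zeta$.

By pinching, the second diagonal block satisfies

$$\|X_{22}\|_p^p\le\|X\|_p^p-\|(PXP)_k\|_p^p\le\|X-X_k\|_p^p+2k\zeta^p .$$

For $1\le p\le2$, the $p$-th power of the Schatten norm of a block matrix is at most the sum of the $p$-th powers over its blocks (Bhatia and Kittaneh, 1990). Applying this to $X-(PXP)_k$ completes the proof. ∎

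Since $r\ge2k$, we have $a_{r+1}^p\le2\tau_p^p/r$. Together with $r\lambda^2\le a_{r+1}^{2-p}\tau_p^p$, this gives

$$\lambda\le(2/r)^{1/p}\tau_p,\qquad k\lambda^p\le\varepsilon\tau_p^p. \tag{9}$$

Set $\eta=\varepsilon r/D$. We approximate

$$Q^\top A'Q=K+\widetilde Q^+(A-B)(\widetilde Q^+)^\top .$$

Draw independent sub-sampling matrices $S_1,S_2$, each with $D$ rows, from the normalized leverage estimates of $F$. The matrix

$$(S_1\widetilde Q)^\top\,S_1(A-B)S_2^\top\,(S_2\widetilde Q) \tag{10}$$

has mean $\widetilde Q^\top(A-B)\widetilde Q$. It takes $D^2$ entries and $O(D^\omega)$ operations to compute.

Row $i$ is sampled with probability at least $\|\widetilde Q_{(i)}\|^2/(cD)$. Consequently $\mathbb E\|\widetilde Q^\top S_b^\top S_bX\|_F^2\le c\|X\|_F^2$ for every fixed $X$. Applying this on both sides and using (7), the expected squared Frobenius norm of (10) is at most $cD\lambda^2$.

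Average $\lceil\eta^{-2}\rceil$ independent copies of (10), symmetrize, and add $K$. Call the result $\widehat K$, and put $\mathcal E=\widehat K-Q^\top A'Q$. Because $\|\widetilde Q^\top-\widetilde Q^+\|\le c\eta$, the bias has Frobenius norm at most $c\eta\sqrt D\lambda$. Markov's inequality gives $\|\mathcal E\|_F\le c\eta\sqrt D\lambda$ with probability at least $0.99$. On this event, for all $p\in[1,2]$,

$$\|\mathcal E\|_p\le D^{1/p-1/2}\|\mathcal E\|_F\le c\eta(2D/r)^{1/p}\tau_p\le c\varepsilon\tau_p .$$

Apply Lemma C.1 to $A''=A'+Q\mathcal EQ^\top$ and $P=QQ^\top$. Here $PA''P=Q\widehat KQ^\top$, and $\|(I-P)A''\|\le2\lambda$ by (8). We obtain

$$\|A'-Q\widehat K_kQ^\top\|_p\le\|\mathcal E\|_p+\Big[\big(\|A'-A'_k\|_p+\|\mathcal E\|_p\big)^p+4k(2\lambda)^p\Big]^{1/p}.$$

By (9), the right side is at most $(1+c\varepsilon)\tau_p$. The total cost is $\widetilde O(nr+r^2/\varepsilon^2)$ entries and $\widetilde O(nr+r^\omega/\varepsilon^2)$ operations. This proves part (a).

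### C.3 The case $p>2$

Take $\eta=\varepsilon$ and $\zeta=2\lambda$. Let $X$ retain the $k$ largest eigenvalues of $K$, with negative values replaced by zero. Put $B'=QKQ^\top$ and $\widehat B=QXQ^\top$. Let $a'_i$ be the eigenvalues of $A'$, extended by zeros, and define

$$\delta_i=\sigma_i(A'-\widehat B)-a'_{k+i}.$$

Since $\widehat B$ has rank at most $k$, we have $\delta_i\ge0$. By (8), the ordered eigenvalues of $B'$ are within $\zeta$ of those of $A'$. So $\sigma_i(B'-\widehat B)\le a'_{k+i}+\zeta$, and hence $\delta_i\le2\zeta$.

Next, $\mathrm{tr}(A'-\widehat B)\le\sum_{i>k}a'_i+k\zeta$. The matrix $A'-\widehat B$ has at most $k$ negative eigenvalues, because $A'\succeq0$. Each is at least $-2\zeta$, because $B'-\widehat B\succeq-\zeta I$. Therefore $\sum_i\delta_i\le5k\zeta$.

The two bounds on $\delta$ show that its $\ell_p$ norm is at most $5k^{1/p}\zeta$. Thus

$$\|A'-\widehat B\|_p\le\|A'-A'_k\|_p+10k^{1/p}\lambda .$$

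Hölder's inequality gives $\lambda\le n^{1/2-1/p}\tau_p/\sqrt r$, so $k^{1/p}\lambda\le\varepsilon\tau_p$. No further entries of $A$ were read. This proves part (b). ∎

## Appendix D. Proof of Theorem 4.3

For (a) and (b), it suffices to consider deterministic algorithms on a random input.

**(a)** Let $A_{ij}=x_i^\top x_j$, where the $x_i$ are independent standard Gaussian vectors in $\mathbb R^k$. The optimal error is zero, so the output must equal $A$.

If fewer than $nk/2$ entries are read, some index is queried together with fewer than $k$ other indices. Take the least such $i$, and reflect $x_i$ across the span of those other vectors. All queried entries, including diagonal ones, stay the same. Almost surely $A$ changes, because the vectors other than $x_i$ span $\mathbb R^k$.

On the set of inputs that produce a given sequence of query positions, this reflection is a measure-preserving involution. So the success probability is at most $1/2$.

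**(b)** We use planted blocks, as Musco and Woodruff (2017) do for $p=2$. Put $b=\lceil5(n/k)^{1/p}\rceil$. For $n\ge ck$, we have $kb\le n/2$ and $k+b\le n/40$.

Choose disjoint uniformly random sets $\mathcal D_1,\dots,\mathcal D_k$ of size $b$. Let $A$ equal one on the diagonal and on each $\mathcal D_l\times\mathcal D_l$, and zero elsewhere. The vectors $x_l=\mathbf 1_{\mathcal D_l}/\sqrt b$ are eigenvectors with eigenvalue $b$, and $\|A-A_k\|_p\le n^{1/p}$.

Suppose that the algorithm reads at most $n^2/(80b^2)$ entries. Let $P$ project onto the column space of its output. Fix $l$ and condition on the other sets. Then $\mathcal D_l$ is a uniform subset of $n'\ge n/2$ indices.

Consider the run in which the off-diagonal entries of block $l$ are replaced by zero. Its queries and its output projector $P_l$ are fixed. It differs from the true run with probability at most

$$\frac{n^2}{80b^2}\Big(\frac b{n'}\Big)^2\le\frac1{20}.$$

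On the free indices, $\mathbb Ex_lx_l^\top\preceq I/n'+b\,\mathbf 1\mathbf 1^\top/n'^2$. So $\mathbb E\|P_lx_l\|^2\le(k+b)/n'\le1/20$, and hence $\mathbb E\|Px_l\|^2\le1/10$.

With probability at least $4/5$, therefore, $\sum_l\|Px_l\|^2\le k/2$. Writing $X=[x_1,\dots,x_k]$, the $k\times k$ matrix $X^\top(I-P)X$ then has trace at least $k/2$. It follows that

$$\|A-\widehat A\|_p\ge\|X^\top(I-P)AX\|_p=b\,\|X^\top(I-P)X\|_p\ge\tfrac12bk^{1/p}>2n^{1/p}.$$

This violates (1). Since $b\le6(n/k)^{1/p}$, the claim follows.

**(c)** Let $W$ be positive definite of order at most $k$, and let $A=W\oplus0$. Write the returned columns as $F=AS^\top$, where $S$ is a zero-one selection matrix. A correct output satisfies $A(S^\top US)A=A$. So the leading block of $S^\top US$ is $W^{-1}$, and one call inverts $W$.

Given a square matrix $X$ of order at most $k/2$, put $\beta=1+\|X\|_F^2$ and invert

$$\begin{pmatrix}I&X\\X^\top&\beta I\end{pmatrix}.$$

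The lower right block of the inverse is $(\beta I-X^\top X)^{-1}$. A second call inverts that block and recovers $X^\top X$. Taking $X$ to have first block row $[X_1^\top,\ X_2]$ and second block row zero gives $X_1X_2$ as a block of $X^\top X$. ∎
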